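\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Was}{\mathcal{W}_2}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jm}{J_{\mathrm{mix}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Mean Field Control with Delay and Noise Observed in Advance:\\ Strong Solutions without Convexity in the State}
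\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the McKean-Vlasov forward anticipated backward stochastic differential equation (MV-FABSDE) of a mean field control problem with a delay $\tau$ in the state, its law and the control. Fouque and Zhang solved it for linear dynamics and jointly convex costs. We replace linearity and convexity in the state and the law by an additive Brownian noise, of arbitrarily small intensity, which acts in the directions of the control and is observed at least $\tau$ ahead. The coefficients have Lipschitz derivatives. The control takes values in a compact convex set, enters the drift linearly, does not enter the volatility, and has a strongly convex cost. On every horizon the MV-FABSDE then has a strong solution whose control is optimal, and minimizing sequences are relatively compact in norm. An optimal solution is determined by its marginal laws. It is unique for generic running costs, and also when the law enters only through costs that are convex along mixtures. The theorem fails for every look-ahead shorter than $\tau$.
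\end{abstract}

\section{Introduction}

Delayed controls appear in models of systemic risk, where a bank that borrows today repays at a later date \cite{CFMS}. When a planner optimizes for a large population of such agents, the limit is a mean field control problem with delay. Its stochastic maximum principle couples a delayed McKean-Vlasov equation with an anticipated backward equation of the kind introduced in \cite{PY}; see \cite{CW} for the case without interaction, and \cite{GMW} for second order necessary conditions. Fouque and Zhang \cite[Theorem 5.1]{FZ} proved that this system, the MV-FABSDE, is uniquely solvable if the dynamics are linear and the costs are jointly convex in state, law and control. Their result extends that of \cite{CD15} to delays.

Later global results rely on convexity of one kind or another. Wu \cite{Wu} treats delayed and anticipated mean field systems under domination-monotonicity conditions, with applications to linear-convex control. For dependence on finitely many past dates, global solvability is obtained in \cite{HMP} for linear dynamics and convex costs. Ouyang and Pham \cite{OP} allow nonlinear dynamics in that setting, and theirs is the closest result to ours. They assume uniform ellipticity and law penalties that are convex along mixtures, and their dynamics contain neither the law nor a delayed control. Without interaction, a delay in the state can be handled by backward equations, provided that the control acts as a drift of the driving noise \cite{FMT}. A delay in the control destroys this structure, and the partial smoothing method of \cite{GM17,GM23} was developed to deal with this for linear dynamics. Compactness arguments such as those of \cite{La} need no convexity in the state, but the controls they produce need not be adapted to the given noise.

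In this paper we obtain strong solutions with a delayed control and nonlinear McKean-Vlasov dynamics, and with no convexity in the state or in the law. The assumption that takes their place concerns information: the state carries an additive Brownian noise, acting in the directions of the control, which the controller sees $\ell\ge\tau$ time units ahead. In the banking model, a small part of the cash flows is announced in advance. No look-ahead is needed if only the state and its law are delayed. Control with look-ahead has been studied by other methods in \cite{BB}. For $\ell>0$ the control anticipates the noise, so it cannot be removed by Girsanov's theorem.

Theorem \ref{main} covers both this situation and the linear-convex one of \cite{FZ}; only the first is new. In the new case we keep a compact convex action set, a drift that is linear in the control, strong convexity in the control and Lipschitz derivatives, and the volatility is uncontrolled. Uniqueness statements then refer to the solutions that minimize the cost. Examples show that $\ell\ge\tau$, the uncontrolled volatility and the restriction to minimizers are all needed. We also prove that minimizing sequences converge in norm along subsequences. This is relevant to algorithms that minimize the cost directly, such as the first one in \cite{FZ}.

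The proof compares two controls with a third, which follows their midpoint until they have separated by a small amount and then continues with one of them according to a fair sign. The midpoint saves running cost but displaces the state. We read the sign from the noise in such a way that the noise cancels this displacement in conditional mean. Part of the displacement arrives $\tau$ later, which explains the condition $\ell\ge\tau$. The idea that a small private noise removes the need to randomize goes back to Harsanyi \cite{Ha}. A related phenomenon, uniqueness of optimal trajectories from almost every initial point in a degenerate problem without delay, appears in \cite{CS}. The passage to generic uniqueness follows Ma\~n\'e \cite{Ma}.

Section \ref{formulation} sets up the problem. Section \ref{examples} shows on linear-quadratic models what can fail without convexity. Section \ref{smp} recalls the maximum principle and defines the MV-FABSDE. The main theorem is stated and proved in Section \ref{existence}.

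\section{Formulation of the Problem}\label{formulation}

Fix $T,\tau>0$ and a look-ahead $\ell\ge0$. Let $W$ and $B$ be finite dimensional Brownian motions on $[0,T]$, and let $\Lambda$ be uniform on $[0,1]$, the three being independent. We use the completed filtrations $\FF$ and $\bar\FF$ given by
\begin{equation}\label{filt}
\F_t=\sigma\big(W_s,\ s\le t;\ B_s,\ s\le (t+\ell)\wedge T\big),\qquad \bar\F_t=\F_t\vee\sigma(\Lambda).
\end{equation}
The set $\A$ of controls consists of the $\FF$-progressive processes with values in an action set $A$. The set $\bar\A$ of randomized controls is defined in the same way with $\bar\FF$. Both carry the distance given by $\|\alpha\|^2=\E\int_0^T|\alpha_t|^2dt$.

The state $X=X^\alpha$ takes values in $\R^d$. With $\mu_t=\mu^\alpha_t=\Law(X_t)$ and $\theta_t=(X_t,\mu_t,X_{t-\tau},\mu_{t-\tau})$, it solves
\begin{equation}\label{state}
\begin{aligned}
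dX_t={}&\big[b(t,\theta_t)+b_3(t)\alpha_t+b_4(t)\alpha_{t-\tau}\big]dt\\
&+\big[\sigma(t,\theta_t)+\sigma_3(t)\alpha_t+\sigma_4(t)\alpha_{t-\tau}\big]dW_t+\gamma\,dB_t,\\
X_0={}&x_0,\qquad X_t=0,\ \alpha_t=0\quad\text{for }t\in[-\tau,0).
\end{aligned}
\end{equation}
Here $\gamma$ is a constant matrix, so the last term contributes $\gamma B_t$ to the integrated equation. The objective is
\begin{equation}\label{cost}
J(\alpha)=\E\Big[\int_0^Tf(t,\theta_t,\alpha_t)\,dt+g(X_T,\mu_T)\Big],\qquad V=\inf_{\A}J,\qquad \bar V=\inf_{\bar\A}J .
\end{equation}
The following assumptions hold throughout.
\begin{enumerate}[label=(H2.\arabic*),leftmargin=*]
\item $A$ is a nonempty compact convex subset of a Euclidean space. The linear maps $b_3,b_4,\sigma_3,\sigma_4$ are bounded Borel functions of $t$.
\item The functions $b,\sigma,f,g$ are Borel, and differentiable in every argument except $t$, in the sense of Lions for measures \cite{CD18}. Uniformly in $t$, their derivatives are Lipschitz in these arguments and in the variable $v$ of $\partial_\mu(\cdot)(v)$ and $\partial_{\mu_\tau}(\cdot)(v)$, with the Wasserstein distance $\Was$ on measures. The derivatives of $b$ and $\sigma$ are bounded. At one fixed value of the other arguments, all the functions and derivatives are bounded in $t$.
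\end{enumerate}

We write $C$ for constants that depend only on the data, and $\|U\|_p=\sup_{t\le T}(\E|U_t|^p)^{1/p}$ for a process $U$. By (H2.2), for $\phi\in\{b,\sigma,f,g\}$ and square integrable $\xi,\xi'$ with laws $\mu,\mu'$,
\begin{multline}\label{taylor}
\big|\phi(x',\mu')-\phi(x,\mu)-\partial_x\phi(x,\mu)(x'-x)-\E[\partial_\mu\phi(x,\mu)(\xi)(\xi'-\xi)]\big|\\
\le C\big(|x'-x|^2+\E|\xi'-\xi|^2\big).
\end{multline}
We have left out the delayed arguments and the control, which contribute terms of the same form.

Equation \eqref{state} has a unique solution. The Burkholder and Gronwall inequalities give, for $\alpha,\beta\in\bar\A$ and $s,t\in[0,T]$,
\begin{equation}\label{basic}
\|X^\alpha\|_4\le C,\qquad \E|X^\alpha_t-X^\alpha_s|^2\le C|t-s|,\qquad |J(\alpha)-J(\beta)|\le C\|\alpha-\beta\|.
\end{equation}
We shall also use two elementary facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
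\item Suppose that a continuous adapted process $X'$ with $\|X'\|_2<\infty$ satisfies \eqref{state}, with its own laws, up to errors bounded by $\varepsilon$ in the drift and the volatility. Then $\|X'-X^\alpha\|_2\le C\varepsilon$ by Gronwall's inequality. Hence the expectation in \eqref{cost}, computed along $X'$, is within $C(\varepsilon+\varepsilon^2)$ of $J(\alpha)$.
\item Replace $(B,\Lambda)$ in \eqref{filt} and \eqref{state} by $(B^\star,\Lambda^\star)$, where $B^\star$ has the law of $B$, $\Lambda^\star$ takes values in a Polish space, and $W,B^\star,\Lambda^\star$ are independent. Then every randomized control still costs at least $\bar V$. Indeed, such a control is a nonanticipative Borel functional of the inputs, its cost depends only on this functional and on their law, and $\Lambda^\star$ has the law of a Borel function of $\Lambda$.
\end{enumerate}

Given $\alpha^+,\alpha^-\in\bar\A$, let $\varsigma$ be a fair sign, independent of $(\Lambda,W,B)$ and known at time $0$. The \emph{mixture} $\alpha^\varsigma$ equals $\alpha^\pm$ on $\{\varsigma=\pm1\}$. We denote its cost by $\Jm(\alpha^+,\alpha^-)$. By (F2), $\Jm\ge\bar V$.

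\begin{Lemma}\label{mixcost}
For $\alpha^\pm\in\bar\A$,
\[
\Big|\Jm(\alpha^+,\alpha^-)-\tfrac12\big(J(\alpha^+)+J(\alpha^-)\big)\Big|\le C\sup_{t\le T}\Was(\mu_t^{\alpha^+},\mu_t^{\alpha^-}).
\]
\end{Lemma}

\begin{proof}
Call the supremum $\varepsilon$; it is bounded by \eqref{basic}. The process equal to $X^{\alpha^\pm}$ on $\{\varsigma=\pm1\}$ has laws $\frac12(\mu_t^{\alpha^+}+\mu_t^{\alpha^-})$, which are within $\varepsilon$ of both $\mu_t^{\alpha^\pm}$. It therefore satisfies the state equation of the mixture up to errors $C\varepsilon$, and the cost computed along it is within $C\varepsilon$ of $\frac12(J(\alpha^+)+J(\alpha^-))$. Now apply (F1).
\end{proof}

\section{Linear-Quadratic Models without Convexity}\label{examples}

In this section all variables are scalar, and
\begin{equation}\label{toy}
A=[-1,1],\qquad x_0=0,\qquad \gamma=1,\qquad f(t,\theta,a)=a^2 .
\end{equation}
The first model shows that a nondegenerate noise is not enough when the control is delayed. Let $0\le\ell<\tau$, $\delta=(\tau-\ell)/2$ and $T=2\tau$, and take
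\begin{equation}\label{ex1}
\begin{aligned}
dX_t&=\Big[\one_{[\tau,\tau+\delta]}(t)\,\alpha_{t-\tau}-\frac1\delta\one_{[2\tau-\delta,2\tau]}(t)\,X_{t-\tau}\Big]dt+dB_t,\\
g(x,\mu)&=-\frac2\delta\Big(x-\int v\,\mu(dv)\Big)^2 .
\end{aligned}
\end{equation}

\begin{Proposition}\label{sharp}
Consider \eqref{toy}--\eqref{ex1}. If $\ell=0$, then $J$ has no minimizer in $\A$. If $0<\ell<\tau$, then $\A$ contains a sequence of minimizers that share the same laws $(\mu_t)_{t\le T}$ and have no convergent subsequence.
\end{Proposition}

\begin{proof}
Since $X=B$ on $[0,\tau]$, we have $X_T=I+\zeta$, where
\[
I=\int_0^\delta\alpha_t\,dt,\qquad \zeta=B_{2\tau}-\frac1\delta\int_{\tau-\delta}^{\tau}B_s\,ds .
\]
The variable $\zeta$ is centered and depends only on the increments of $B$ after $\tau-\delta=\delta+\ell$, so it is independent of $I$. Using $I^2\le\delta\int_0^\delta\alpha_t^2dt\le\delta^2$, we find
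\[
J(\alpha)+\frac2\delta\E\zeta^2=\E\int_0^T\alpha_t^2\,dt-\frac2\delta\E I^2+\frac2\delta(\E I)^2\ge-\delta .
\]
Equality holds exactly when $\alpha=\varsigma\one_{[0,\delta]}$ for a fair sign $\varsigma$.

If $\ell=0$, the bound is approached by $\sgn(B_\varepsilon)\one_{(\varepsilon,\delta]}$ as $\varepsilon\downarrow0$. It is not attained in $\A$, because $\varsigma$ would be measurable for the trivial $\sigma$-field $\bigcap_{t>0}\F_t$.

If $\ell>0$, the signs $\varsigma_n=\sgn(2B_{2^{-n-1}\ell}-B_{2^{-n}\ell})$, $n\ge0$, are fair, $\F_0$-measurable, mutually independent, and independent of $(B_s)_{s\ge\ell}$. The controls $\varsigma_n\one_{[0,\delta]}$ are thus minimizers, at mutual distance $\sqrt{2\delta}$. For $t\ge\tau$ the state is $\varsigma_n\min(t-\tau,\delta)$ plus a fixed functional of $(B_s)_{s\ge\ell}$, so its law does not depend on $n$.
\end{proof}

\begin{Remark}\label{vol}
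With a controlled volatility the second pathology occurs for every $\ell$. Take \eqref{toy} with $dX_t=\alpha_t\,dW_t+dB_t$ and $g=-2x^2$. Then $J(\alpha)=-\|\alpha\|^2-2T$. Every control with values in $\{-1,1\}$ is a minimizer, and for all of them $\mu_t=N(0,2t)$.
\end{Remark}

\section{Stochastic Maximum Principle}\label{smp}

From now on we assume convexity in the control variable.
\begin{enumerate}[label=(H4.\arabic*),leftmargin=*]
\item There is $\kappa>0$ such that $a\mapsto f(t,\theta,a)-\kappa|a|^2$ is convex on $A$ for all $(t,\theta)$.
\end{enumerate}
The Hamiltonian is
\begin{multline*}
H(t,\theta,a,a_\tau,y,z)=\big(b(t,\theta)+b_3(t)a+b_4(t)a_\tau\big)\cdot y\\
+\big(\sigma(t,\theta)+\sigma_3(t)a+\sigma_4(t)a_\tau\big)\cdot z+f(t,\theta,a).
\end{multline*}
The subscript in $H_t$ means evaluation at $(t,\theta_t,\alpha_t,\alpha_{t-\tau},Y_t,Z_t)$, and a tilde denotes an independent copy. Terms with a time index larger than $T$ are zero. The filtration $\FF$ is generated by $\F_0$, $W$ and $B^\ell_t=B_{(t+\ell)\wedge T}-B_{\ell\wedge T}$, so the pair $(W,B^\ell)$ has the martingale representation property. For $\alpha\in\A$ the adjoint equation is
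\begin{equation}\label{adjoint}
\begin{aligned}
dY_t&=-\varphi_t\,dt+Z_t\,dW_t+Z^0_t\,dB^\ell_t,\qquad Y_T=\partial_xg(X_T,\mu_T)+\tilde\E[\partial_\mu g(\tilde X_T,\mu_T)(X_T)],\\
\varphi_t&=\partial_xH_t+\tilde\E[\partial_\mu\tilde H_t(X_t)]+\E[\partial_{x_\tau}H_{t+\tau}\,|\,\F_t]+\tilde\E[\partial_{\mu_\tau}\tilde H_{t+\tau}(X_t)],
\end{aligned}
\end{equation}
with $Z^0=0$ after $(T-\ell)^+$. It has a unique square integrable solution, by the argument of \cite{PY}. Indeed, $\varphi_t$ is Lipschitz in $L^2(\Omega)$ with respect to $(Y_t,Z_t,Y_{t+\tau},Z_{t+\tau})$, and a forward time shift does not increase $\E\int_0^Te^{ct}|\cdot|^2dt$. The Picard map is therefore a contraction for this norm when $c$ is large.

The \emph{MV-FABSDE} consists of \eqref{state}, \eqref{adjoint} and the condition that, $dt\otimes d\P$-a.e.,
\begin{equation}\label{argmin}
\begin{aligned}
\alpha_t&=\argmin_{a\in A}\big\{f(t,\theta_t,a)+a\cdot\Pi_t\big\},\\
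\Pi_t&=b_3(t)^*Y_t+\sigma_3(t)^*Z_t+\E\big[b_4(t+\tau)^*Y_{t+\tau}+\sigma_4(t+\tau)^*Z_{t+\tau}\,\big|\,\F_t\big].
\end{aligned}
\end{equation}
Solutions are always square integrable and strong, that is, adapted to $\FF$. A solution is determined by its control, and we call it \emph{optimal} if $J(\alpha)=V$. The next statement is the maximum principle of \cite[Section 4]{FZ} in the present setting.

\begin{Theorem}\label{pmp}
A control $\alpha\in\A$ is the control of a solution of the MV-FABSDE if and only if $\frac{d}{d\varepsilon}J(\alpha+\varepsilon(\beta-\alpha))|_{\varepsilon=0+}\ge0$ for every $\beta\in\A$. In particular, every minimizer of $J$ over $\A$ is the control of an optimal solution.
\end{Theorem}

\begin{proof}
Put $h=\beta-\alpha$. Let $\nabla X$ vanish on $[-\tau,0]$ and solve
\[
d\nabla X_t=(\dot b_t+b_3h_t+b_4h_{t-\tau})\,dt+(\dot\sigma_t+\sigma_3h_t+\sigma_4h_{t-\tau})\,dW_t,
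\]
where, with derivatives evaluated along $\alpha$,
\[
\dot\phi_t=\partial_x\phi\,\nabla X_t+\partial_{x_\tau}\phi\,\nabla X_{t-\tau}+\tilde\E\big[\partial_\mu\phi(\tilde X_t)\nabla\tilde X_t+\partial_{\mu_\tau}\phi(\tilde X_{t-\tau})\nabla\tilde X_{t-\tau}\big].
\]
As $h$ is bounded, $\|X^{\alpha+\varepsilon h}-X\|_4\le C\varepsilon$. Then \eqref{taylor} and Gronwall's inequality give $\|X^{\alpha+\varepsilon h}-X-\varepsilon\nabla X\|_2\le C\varepsilon^2$. The derivative in the statement is therefore
\[
\E\Big[Y_T\cdot\nabla X_T+\int_0^T(\dot f_t+\partial_af\cdot h_t)\,dt\Big].
\]
Fubini's theorem and the shift $t\mapsto t+\tau$ give $\E\int_0^T\dot H_t\,dt=\E\int_0^T\varphi_t\cdot\nabla X_t\,dt$. By It\^o's formula for $Y\cdot\nabla X$ and the same shift, the derivative equals
\[
\E\int_0^T\big(\partial_af(t,\theta_t,\alpha_t)+\Pi_t\big)\cdot(\beta_t-\alpha_t)\,dt .
\]
This is nonnegative for all $\beta\in\A$ if and only if, a.e., $(\partial_af+\Pi_t)\cdot(a-\alpha_t)\ge0$ for all $a\in A$. By (H4.1), the latter is \eqref{argmin}.
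\end{proof}

\begin{Remark}\label{many}
Solutions need not be optimal. Take \eqref{toy} with $T=\tau=\ell=1$, $dX_t=\alpha_t\,dt+dB_t$ and $g=-2x^2$. Let $\varsigma$ be any sign that is a function of $B$ and satisfies $\varsigma B_1\ge-1/2$. Then $\alpha\equiv\varsigma$, $Y\equiv-4(B_1+\varsigma)$ and $Z=Z^0=0$ solve the MV-FABSDE. The cost is $-3-4\E[\varsigma B_1]$, so only $\varsigma=\sgn B_1$ can be optimal.
\end{Remark}

\section{Existence and Uniqueness of Optimal Solutions}\label{existence}

Besides (H2.1), (H2.2) and (H4.1), we assume \emph{one} of the following two conditions.
\begin{enumerate}[label=(H5.\arabic*),leftmargin=*]
\item \emph{Convexity.} The functions $b,\sigma$ are affine in $x$, $x_\tau$ and the means of $\mu,\mu_\tau$. The maps $(\xi,\xi',\beta)\mapsto\E[f(t,\xi,\Law(\xi),\xi',\Law(\xi'),\beta)-\kappa|\beta|^2]$ and $\xi\mapsto\E g(\xi,\Law(\xi))$ are convex, for square integrable $\xi,\xi'$ and $A$-valued $\beta$.
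\item \emph{Noise observed in advance.} We have $\sigma_3=\sigma_4=0$, the ranges of $b_3(t)$ and $b_4(t)$ lie in the range of $\gamma$, and either $\ell\ge\tau$ or $b_4=0$.
\end{enumerate}
The range condition holds for $\gamma=\varepsilon I_d$ with any $\varepsilon>0$. Condition (H5.2) asks nothing of $b,\sigma,f,g$. One of the uniqueness statements uses a further condition.
\begin{enumerate}[label=(H5.\arabic*),leftmargin=*,start=3]
\item The functions $b,\sigma$ do not depend on the measures, $f=f_0(t,x,x_\tau,a)+F(t,\mu,\mu_\tau)$ and $g=g_0(x)+G(\mu)$, where $F(t,\cdot,\cdot)$ and $G$ are convex for the linear interpolation of measures.
\end{enumerate}
Let $\varpi(x)=(\log(e+1/x))^{-1/4}$ for $x>0$, and $\varpi(0)=0$.

\begin{Theorem}\label{main}
Assume (H2.1), (H2.2), (H4.1), and either (H5.1) or (H5.2). Then, for every horizon $T$, the following hold.
\begin{enumerate}[label=(\alph*)]
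\item The MV-FABSDE has an optimal solution. Moreover $V=\bar V$, and every minimizer of $J$ over $\bar\A$ belongs to $\A$.
\item Every minimizing sequence in $\bar\A$ has a subsequence that converges in norm to the control of an optimal solution.
\item Two optimal solutions with the same laws $(\mu_t)_{t\le T}$ coincide.
\item Under (H5.1), the MV-FABSDE has exactly one solution.
\item Under (H5.2) and (H5.3), it has exactly one optimal solution, whose control $\hat\alpha$ satisfies
\[
\|\alpha-\hat\alpha\|^2\le C\,\varpi\big(J(\alpha)-V\big)\qquad\text{for all }\alpha\in\bar\A .
\]
\item Let $\mathcal C$ be the completion of $C_c^\infty([0,T]\times\R^d)$ for the norm $\sup(|\psi|+|\partial_x\psi|+|\partial^2_x\psi|)$. Under (H5.2), for every $\psi$ in a dense $G_\delta$ subset of $\mathcal C$, the MV-FABSDE with running cost $f+\psi(t,x)$ has exactly one optimal solution.
\end{enumerate}
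\end{Theorem}

\begin{Remark}
Theorem 5.1 of \cite{FZ} is statement (d) with scalar variables and $B$ absent. The hypotheses stated there include a bounded $\partial_af$, which together with strong convexity forces $A$ to be compact. By Proposition \ref{sharp} and Remark \ref{vol}, the theorem becomes false if (H5.2) is relaxed to allow any given $\ell<\tau$, or to allow $\sigma_3\ne0$. By Remark \ref{many}, the word ``optimal'' cannot be removed from (e). We do not claim that the modulus $\varpi$ is the best possible.
\end{Remark}

The theorem will follow from Lemma \ref{mixineq}, which says that two controls are close whenever their mixture is nearly optimal. We begin with the Gaussian construction behind it. Let $\Hs$ be the space of square integrable functions on $[0,T]$ with values in the same space as $B$. Its inner product is $\langle\cdot,\cdot\rangle$, and $|\cdot|_1,|\cdot|_2$ are the $L^1$ and $L^2$ norms in time. Put $\G=\bar\F_T$.

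\begin{Lemma}\label{gauss}
Let $\rho,\eta\in(0,1]$, let $\nu\le T$ be an $\bar\FF$-stopping time, and set $\nu_\ell=(\nu+\ell)\wedge T$. Let $u$ be an $\bar\F_\nu$-measurable random element of $\Hs$, supported in $[0,\nu_\ell]$, with
\[
|u|_2\le\rho/12,\qquad |u|_1\le\rho\eta^2/12 .
\]
Then $(\Lambda,W,B)$ can be realized together with a Brownian motion $B^\star$, a variable $\Lambda^\star$ with values in a Polish space, and a sign $S$, in such a way that:
\begin{enumerate}[label=(\roman*)]
\item $W,B^\star,\Lambda^\star$ are independent. The filtration $\FF^\star$ that they define, as $W,B,\Lambda$ define $\bar\FF$, contains $\bar\FF$, and $S$ is $\F^\star_\nu$-measurable.
\item $S$ is fair and independent of $\G$.
\item $B^\star=B+P+R$, where $P,R$ are continuous Gaussian processes that start at $0$ and are measurable with respect to $(\Lambda^\star,B^\star)$, and
\[
\|P\|_4\le C\rho^2\eta,\qquad\|R\|_4\le C\rho\eta,\qquad \E[R_t\,|\,\G,S]=S\int_0^tu_s\,ds .
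\]
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1: a causal contraction.} Put $N=\eta^{-2}$, and define operators on $\Hs$ by
\[
Kk(t)=\int_0^tNe^{-N(t-s)}k(s)\,ds,\qquad D=I-K,\qquad L=I-\rho^2D,\qquad Q=I-L^*L .
\]
By Young's inequality, $\|K\|\le1$ and $|Kk|_2,|K^*k|_2\le\sqrt{N/2}\,|k|_1$. Thus $L=(1-\rho^2)I+\rho^2K$ is a contraction, and $0\le Q\le I$. For every $t$, the operator $L^*$ preserves the functions supported in $[0,t]$.

The function $y=Kk/N$ satisfies $y'=Dk$ and $k=y'+Ny$, so that $\langle Dk,k\rangle=|Dk|_2^2+\frac N2|y(T)|^2$. Consequently
\begin{equation}\label{DQ}
|Dk|_2^2\le\langle Dk,k\rangle\le|k|_2^2,\qquad \langle Qk,k\rangle\le2\rho^2\langle Dk,k\rangle .
\end{equation}
With $\lambda=2\rho^2-\rho^4\ge\rho^2$ we have $\lambda I-Q=\rho^2(1-\rho^2)(K+K^*)+\rho^4K^*K$, and hence
\begin{equation}\label{lamQ}
|\lambda k-Qk|_2\le\lambda\sqrt{N/2}\,|k|_1 .
\end{equation}

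\emph{Step 2: the two Brownian motions.} Take Brownian motions $B',\Gamma,\Gamma'$ of the dimension of $B$ and a standard normal $\xi_0$, independent of each other and of $(\Lambda,W)$. We write $B'(k)$ for the Wiener integral of $k\in\Hs$, and likewise for the other motions. Define
\[
B(k)=B'(L^*k)+\Gamma\big((I-LL^*)^{1/2}k\big),\qquad R'(k)=B'(k)-B(Lk).
\]
The variance of $B(k)$ is $|k|_2^2$, so this defines a Brownian motion $B$ independent of $(\Lambda,W)$. We regard $\nu$ and $u$ as functionals of this triple. Since $\E[B'(k)B(j)]=\langle Lk,j\rangle$, the Gaussian family $R'$ is independent of $B$, and $\E[R'(k)R'(j)]=\langle Qk,j\rangle$. Therefore $R',\Gamma',\xi_0$ and $\G$ are independent.

Let $w(t)=1$ for $t\le\eta^2$ and $w(t)=\eta$ otherwise, and let $q=(1-\rho^2w^2)^{1/2}$. Define independent Brownian motions by the rotation
\[
dB^\star=q\,dB'+\rho w\,d\Gamma',\qquad d\Gamma^\star=-\rho w\,dB'+q\,d\Gamma',
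\]
and put $\Lambda^\star=(\Lambda,\Gamma,\Gamma^\star,\xi_0)$. Then $W,B^\star,\Lambda^\star$ are independent. Inverting the rotation shows that the paths of $B'$ and $\Gamma'$ up to $(t+\ell)\wedge T$ are $\F^\star_t$-measurable. By the support property of $L^*$, so is the path of $B$ up to that time. Hence $\bar\F_t\subset\F^\star_t$.

\emph{Step 3: their difference.} We have $B^\star(j)=B(j)+P(j)+R(j)$, with
\[
P(j)=B\big(L(qj)-j\big),\qquad R(j)=R'(qj)+\rho\,\Gamma'(wj).
\]
The components of $P_t$ and $R_t$ are obtained by taking for $j$ the product of $\one_{[0,t]}$ and a coordinate vector. Their increments have variance at most $C|t-s|$, so they have continuous versions. For such $j$,
\[
\langle Dj,j\rangle\le 1/N=\eta^2,\qquad |wj|_2\le\eta\sqrt{1+T},\qquad |(1-q)j|_2\le\rho^2|wj|_2,
\]
where the last bound uses $1-q\le\rho^2w^2$. By \eqref{DQ}, the standard deviation of $P(j)$ is at most $|(1-q)j|_2+\rho^2|Dj|_2\le C\rho^2\eta$. That of $R(j)$ is at most $\langle Qj,j\rangle^{1/2}+|(1-q)j|_2+\rho|wj|_2\le C\rho\eta$. This proves the two bounds in (iii).

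\emph{Step 4: decomposition of $u$.} We construct $\bar\F_\nu$-measurable $k,k'\in\Hs$ such that $k$, $Lk$ and $k'$ are supported in $[0,\nu_\ell]$ and
\begin{equation}\label{decomp}
q\,Qk+\rho w\,k'=u,\qquad v:=\langle Qk,k\rangle+|k'|_2^2\le 3/8 .
\end{equation}
If $\nu_\ell<\eta^2$, take $k=0$ and $k'=u/\rho$. Otherwise put
\[
z=\one_{[\nu_\ell-\eta^2,\,\nu_\ell]}\,\frac{N}{1-e^{-1}}\int_0^{\nu_\ell}e^{N(s-\nu_\ell)}u_s\,ds,\qquad k=\frac{u-z}{\lambda},\qquad k'=\frac{u-q\,Qk}{\rho w}.
\]
The choice of $z$ gives $\int_0^{\nu_\ell}e^{Ns}k(s)\,ds=0$, so $Kk$ vanishes after $\nu_\ell$. Hence so do $Lk$, $Qk$ and $k'$. Next, $|z|_1\le2|u|_1$ and $|z|_2\le2|u|_1/\eta$. Thus $|u-z|_2\le\rho/4$, and $\langle Qk,k\rangle\le1/8$ by \eqref{DQ}. By \eqref{lamQ},
\[
|u-Qk|_2\le|z|_2+\sqrt{N/2}\,|u-z|_1\le5|u|_1/\eta .
\]
Writing $u-q\,Qk=(1-q)u+q(u-Qk)$ and using $\eta\le w\le1$, we obtain
\[
|k'|_2\le\rho|u|_2+\frac{5|u|_1}{\rho\eta^2}\le\frac12 .
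\]
This proves \eqref{decomp}.

\emph{Step 5: the sign.} The random elements $k,k'$ are bounded and independent of $(R',\Gamma')$. We may therefore define $R'(k)$ and $\Gamma'(k')$ by expanding them in any orthonormal basis, the series converging in $L^2(\Omega)$. Since $3/8<2/\pi$, we can set
\[
\xi=R'(k)+\Gamma'(k')+(2/\pi-v)^{1/2}\xi_0,\qquad S=\sgn\xi .
\]
Let $\Hs_t$ be the closed subspace of those $j$ for which both $j$ and $Lj$ are supported in $[0,(t+\ell)\wedge T]$. For deterministic $j\in\Hs_t$, the variable $R'(j)=B'(j)-B(Lj)$ is $\F_t^\star$-measurable. Now $k\one_{\{\nu\le t\}}$ is $\bar\F_t$-measurable and lies in $\Hs_t$. Expanding it in a basis of $\Hs_t$ shows that $R'(k)\one_{\{\nu\le t\}}$ is $\F^\star_t$-measurable. The same reasoning applies to $\Gamma'(k')$. Thus $S$ is $\F^\star_\nu$-measurable, which completes (i).

Given $\G$, the pair $(\xi,R(j))$ is centered Gaussian, and $\xi$ has variance $2/\pi$. This gives (ii), and also $\E[\xi\,|\,\G,S]=2S/\pi$. By \eqref{decomp}, the conditional covariance of $\xi$ and $R(j)$ is $\langle Qk,qj\rangle+\langle k',\rho wj\rangle=\langle u,j\rangle$. Hence $\E[R(j)\,|\,\G,\xi]=\frac\pi2\langle u,j\rangle\xi$, and so $\E[R(j)\,|\,\G,S]=S\langle u,j\rangle$. This completes (iii).
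\end{proof}

For $\alpha^\pm\in\bar\A$ we now write
\[
\bar\alpha=\tfrac12(\alpha^++\alpha^-),\qquad\Delta=\tfrac12(\alpha^+-\alpha^-),\qquad\mathcal E=\Jm(\alpha^+,\alpha^-)-\bar V\ge0 .
\]
Under (H5.2), the pseudoinverse of $\gamma$ gives bounded Borel $c_3,c_4$ with $b_i=\gamma c_i$, and $c_4=0$ if $b_4=0$. Let $C_1=12(1+\sup|c_3|+\sup|c_4|)$.

\begin{Lemma}\label{local}
Assume (H5.2). Let $0<r\le1/C_1$ and $0<\eta\le1$, and let $\nu\le T$ be an $\bar\FF$-stopping time such that $\int_0^\nu|\Delta_t|^2dt\le r^2$ and $\int_0^\nu|\Delta_t|\,dt\le r\eta^2$ almost surely. Then
\[
\kappa\,\E\int_0^\nu|\Delta_t|^2dt\le\mathcal E+Cr^2\eta .
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: a competitor.} Put
\[
\Delta^\nu=\Delta\one_{[0,\nu]},\qquad u_t=c_3(t)\Delta^\nu_t+c_4(t)\Delta^\nu_{t-\tau},\qquad\rho=C_1r .
\]
The process $u$ is $\bar\FF$-progressive, and its whole path is $\bar\F_\nu$-measurable. It is supported in $[0,\nu_\ell]$, because $\ell\ge\tau$ or $c_4=0$. This is the only use of the look-ahead. Lemma \ref{gauss} applies, and
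\[
\alpha^\star_t=\bar\alpha_t\one_{\{t\le\nu\}}+\alpha^S_t\one_{\{t>\nu\}}
\]
is $A$-valued and $\FF^\star$-progressive. By (F2), its cost in the system driven by $(W,B^\star)$ is at least $\bar V$. We shall bound this cost from above. All equations below are solved in the completed filtration $\mathcal H_t=\sigma(\Lambda^\star,B^\star)\vee\sigma(W_s,\,s\le t)$. It contains $\FF^\star$, and $W$ is a Brownian motion for it.

Let $(\mu_t)$ be the laws of the state of the mixture. By the \emph{frozen equation} we mean \eqref{state} with its measure arguments fixed at $(\mu_t,\mu_{t-\tau})$. Let $X^\pm$ solve the frozen equation with control $\alpha^\pm$ and noise $B$. These processes are $\G$-measurable, and $X^\varsigma$ is the state of the mixture. Put $\theta_t^\pm=(X^\pm_t,\mu_t,X^\pm_{t-\tau},\mu_{t-\tau})$. By (ii) of Lemma \ref{gauss},
\begin{equation}\label{samelaw}
\Law(X^S_t)=\mu_t,\qquad \E\Big[\int_0^Tf(t,\theta^S_t,\alpha^S_t)\,dt+g(X^S_T,\mu_T)\Big]=\Jm(\alpha^+,\alpha^-).
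\end{equation}
Let $\check X^\pm$ solve the frozen equation with control $\alpha^\pm\mp\Delta^\nu$ and noise $B^\star$. Both controls equal $\bar\alpha$ on $[0,\nu]$, so $\check X^+=\check X^-$ on that interval. As $S$ is $\F^\star_\nu$-measurable, the process $\check X=\check X^S$ is $\FF^\star$-adapted and solves the frozen equation with control $\alpha^\star$ and noise $B^\star$.

\emph{Step 2: cancellation at first order.} We claim that
\begin{equation}\label{cancel}
\|\check X^\pm-X^\pm\|_4\le C\rho\eta,\qquad \big\|\,\E[\check X_\cdot-X^S_\cdot\,|\,\G,S]\,\big\|_2\le C\rho^2\eta .
\end{equation}
The integrated equation of $\check X^\pm$ is that of $X^\pm$ with the additional term $\gamma P+e^\pm$, where
\[
e^\pm_t=\gamma\Big(R_t\mp\int_0^tu_s\,ds\Big).
\]
Since $\|\gamma P+e^\pm\|_4\le C\rho\eta$, the first bound follows from Gronwall's inequality.

For an $(\mathcal H_t)$-adapted c\`adl\`ag process $e$, let $\nabla=\nabla^\pm[e]$ vanish at negative times and solve
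\[
\nabla_t=e_t+\int_0^t(\partial_xb\,\nabla_s+\partial_{x_\tau}b\,\nabla_{s-\tau})\,ds+\int_0^t(\partial_x\sigma\,\nabla_s+\partial_{x_\tau}\sigma\,\nabla_{s-\tau})\,dW_s,
\]
with derivatives evaluated at $(s,\theta^\pm_s)$. This map is linear, and $\|\nabla^\pm[e]\|_p\le C\|e\|_p$ for $p=2,4$. By \eqref{taylor} and Gronwall's inequality,
\[
\big\|\check X^\pm-X^\pm-\nabla^\pm[e^\pm]\big\|_2\le C\|\check X^\pm-X^\pm\|_4^2+C\|P\|_2\le C\rho^2\eta .
\]
To finish the proof of \eqref{cancel} it suffices to show that
\begin{equation}\label{zero}
\E\big[\one_{\{S=\pm1\}}\nabla^\pm_t[e^\pm]\,\big|\,\G\big]=0 .
\end{equation}
Let $\Psi^s=\nabla^\pm[I_d\one_{[s,T]}]$, computed column by column. Its equation has $\bar\FF$-adapted data, so $\Psi^s$ is $\G$-measurable. For $\zeta\in L^4(\mathcal H_s)$, uniqueness gives $\nabla^\pm[\zeta\one_{[s,T]}]=\Psi^s\zeta$. Now replace $e^\pm$ by the step process equal to $e^\pm_{t_i}$ on $[t_i,t_{i+1})$, for a partition $0=t_0<t_1<\cdots$. The left side of \eqref{zero} becomes
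\[
\sum_{0<t_i\le t}\Psi^{t_i}_t\,\E\big[\one_{\{S=\pm1\}}(e^\pm_{t_i}-e^\pm_{t_{i-1}})\,\big|\,\G\big],
\]
which vanishes by (iii) of Lemma \ref{gauss}. The step processes converge to $e^\pm$ in $\|\cdot\|_2$ as the mesh tends to zero, and \eqref{zero} follows.

\emph{Step 3: the effect on laws and costs.} Let $\check\mu_t=\Law(\check X_t)$ and $\check\theta_t=(\check X_t,\check\mu_t,\check X_{t-\tau},\check\mu_{t-\tau})$. We apply \eqref{taylor} with the coupling $(X^S,\check X)$. By the first bound in \eqref{cancel}, the expected remainders are at most $C\rho^2\eta^2$. Each expected first order term pairs $\check X-X^S$, at time $t$ or $t-\tau$, with a $\sigma(\G,S)$-measurable variable that is bounded in $L^2$. By the second bound in \eqref{cancel}, it is at most $C\rho^2\eta$ in absolute value.

For $\phi=b,\sigma$, whose derivatives are bounded, this gives
\[
\sup_{t,x,x_\tau}\big|\phi(t,x,\check\mu_t,x_\tau,\check\mu_{t-\tau})-\phi(t,x,\mu_t,x_\tau,\mu_{t-\tau})\big|\le C\rho^2\eta .
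\]
So $\check X$ satisfies the McKean-Vlasov equation with control $\alpha^\star$ and noise $B^\star$, up to errors $C\rho^2\eta$. By (F1) and (F2),
\begin{equation}\label{low}
\bar V\le\E\Big[\int_0^Tf(t,\check\theta_t,\alpha^\star_t)\,dt+g(\check X_T,\check\mu_T)\Big]+C\rho^2\eta .
\end{equation}
For $\phi=f,g$, the same expansion and \eqref{samelaw} give
\begin{equation}\label{up}
\E\Big[\int_0^Tf(t,\check\theta_t,\alpha^S_t)\,dt+g(\check X_T,\check\mu_T)\Big]\le\Jm(\alpha^+,\alpha^-)+C\rho^2\eta .
\end{equation}

\emph{Step 4: the gain at the midpoint.} The integrands in \eqref{low} and \eqref{up} agree for $t>\nu$. Put $\Phi_t(\theta)=f(t,\theta,\alpha_t^+)-f(t,\theta,\alpha_t^-)$. For $t\le\nu$, (H4.1) yields
\begin{equation}\label{gain}
f(t,\check\theta_t,\alpha^\star_t)\le f(t,\check\theta_t,\alpha^S_t)-\tfrac12S\,\Phi_t(\check\theta_t)-\kappa|\Delta_t|^2 .
\end{equation}
Since $S$ is fair and independent of $\G$, we have $\E[S\int_0^\nu\Phi_t(\theta_t^+)\,dt]=0$. Since $\partial_af$ is Lipschitz, $\Phi_t$ is Lipschitz with constant $C|\Delta_t|$. Finally, $\check X=\check X^+$ on $[0,\nu]$ and $\Was(\check\mu_t,\mu_t)\le C\rho\eta$. The Cauchy-Schwarz inequality and \eqref{cancel} therefore give
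\[
\Big|\E\Big[S\int_0^\nu\Phi_t(\check\theta_t)\,dt\Big]\Big|\le C\|\Delta^\nu\|\,\rho\eta\le C\rho^2\eta .
\]
Combining this with \eqref{low}, \eqref{up} and \eqref{gain} proves the lemma.
\end{proof}

\begin{Lemma}\label{mixineq}
Under (H5.1) or (H5.2), for all $\alpha^\pm\in\bar\A$,
\[
\|\alpha^+-\alpha^-\|^2\le C\,\varpi\big(\Jm(\alpha^+,\alpha^-)-\bar V\big).
\]
\end{Lemma}

\begin{proof}
The left side is bounded, so it suffices to consider small $\mathcal E$.

Under (H5.1) the state is affine in the control, and $J-\kappa\|\cdot\|^2$ is convex. The controls $\alpha^{\varsigma}$ and $\alpha^{-\varsigma}$ both cost $\Jm$, and their midpoint is $\bar\alpha$. Hence $\bar V\le J(\bar\alpha)\le\Jm-\kappa\|\Delta\|^2$, which is more than we need.

Assume (H5.2). Fix $\eta\in(0,1]$ and let $r_j=2^{-j}\sqrt\eta/C_1$ for $j\ge0$. Lemma \ref{local} applies, with $r=r_j$, to
\[
\nu_j=T\wedge\inf\Big\{t:\ \int_0^t|\Delta_s|^2ds\ge r_j^2\ \text{ or }\int_0^t|\Delta_s|\,ds\ge r_j\eta^2\Big\}.
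\]
We show that on the event $\Omega_0=\{\int_0^T|\Delta_s|^2ds\ge r_0^2\}$, the first of the two thresholds is reached first for most $j$. On this event let $s_j$ be the first time at which $\int_0^t|\Delta_s|^2ds=r_j^2$. These times decrease, and $\Delta=0$ a.e.\ before their limit. The Cauchy-Schwarz inequality on each $[s_{i+1},s_i]$ gives
\[
y_j:=\frac1{r_j}\int_0^{s_j}|\Delta_s|\,ds\le\sum_{i\ge j}2^{j-i}\sqrt{s_i-s_{i+1}} .
\]
By Young's inequality for sequences, $\sum_jy_j^2\le4T$. So at most $4T\eta^{-4}$ indices satisfy $y_j\ge\eta^2$, and $\nu_j=s_j$ for all the others. With $M=\lceil8T\eta^{-4}\rceil$, it follows that
\[
\frac1M\sum_{j=0}^{M-1}\frac1{r_j^2}\int_0^{\nu_j}|\Delta_s|^2ds\ge\frac12\one_{\Omega_0}.
\]
Taking expectations and using Lemma \ref{local}, we get $\frac\kappa2\P(\Omega_0)\le4^Mr_0^{-2}\mathcal E+C\eta$. As $A$ is bounded, there is a constant $C_2\ge1$ such that
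\[
\|\Delta\|^2\le r_0^2+C\,\P(\Omega_0)\le C\eta+C\exp(C_2\eta^{-4})\,\mathcal E\qquad\text{for all }\eta\in(0,1].
\]
If $\mathcal E=0$, let $\eta\downarrow0$. If $0<\mathcal E\le e^{-2C_2}$, choose $\eta^{-4}=\log(1/\mathcal E)/(2C_2)$. The right side is then $C\eta+C\sqrt{\mathcal E}\le C\varpi(\mathcal E)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) and (b). Let $(\alpha^n)$ be a sequence in $\bar\A$ with $J(\alpha^n)\to\bar V$. By \eqref{basic}, the curves $t\mapsto\mu^{\alpha^n}_t$ are equicontinuous and take values in a fixed $\Was$-compact set. By the Arzel\`a-Ascoli theorem they converge uniformly along a subsequence. Along it, Lemma \ref{mixcost} gives $\Jm(\alpha^n,\alpha^m)\to\bar V$ as $n,m\to\infty$. By Lemma \ref{mixineq} the subsequence is Cauchy. Its limit belongs to $\bar\A$, and it is a minimizer by \eqref{basic}.

Now let $\alpha$ be any minimizer in $\bar\A$, and write $\alpha_t=a(t,\Lambda,W,B)$ for a nonanticipative Borel functional $a$ with values in $A$. The even and odd binary digits of $\Lambda$ define independent uniform variables $\Lambda^\pm$. The controls $\alpha^\pm=a(\cdot,\Lambda^\pm,W,B)$ are minimizers, and their states have the same laws. By Lemma \ref{mixcost} their mixture costs $\bar V$, and by Lemma \ref{mixineq} they are equal. Thus
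\[
\int_0^1\!\!\int_0^1\|a(\cdot,l,W,B)-a(\cdot,l',W,B)\|^2\,dl\,dl'=0 .
\]
So $\alpha=a(\cdot,l',W,B)$ for almost every fixed $l'$, and $\alpha\in\A$. This gives $V=\bar V$, and Theorem \ref{pmp} completes the proof of (a) and (b).

(c) If two optimal solutions have the same laws, the mixture of their controls costs $\bar V$ by Lemma \ref{mixcost}. The controls are then equal by Lemma \ref{mixineq}.

(d) Under (H5.1), $J$ is strictly convex on $\A$. The variational inequality of Theorem \ref{pmp} then holds only at its unique minimizer.

(e) Under (H5.3), the state of a mixture equals $X^{\alpha^\pm}$ on $\{\varsigma=\pm1\}$. The convexity of $F$ and $G$ gives $\Jm(\alpha^+,\alpha^-)\le\frac12(J(\alpha^+)+J(\alpha^-))$. Apply Lemma \ref{mixineq} to $\alpha$ and a minimizer $\hat\alpha$. As $\varpi$ is increasing, we obtain the stated estimate, and with it uniqueness.

(f) For $\psi\in\mathcal C$, the running cost $f+\psi$ satisfies (H2.2) and (H4.1), so (a) and (c) apply to it. The value
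\[
V(\psi)=\inf_{\alpha\in\A}\Big\{J(\alpha)+\int_0^T\!\!\int\psi(t,x)\,\mu^\alpha_t(dx)\,dt\Big\}
\]
is concave and Lipschitz in $\psi$. By Mazur's theorem \cite[Theorem 1.20]{Ph}, a continuous concave function on a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set. Let $\psi$ belong to this set, and let $\alpha$ be optimal for $f+\psi$. The linear form $\chi\mapsto\int_0^T\!\int\chi\,d\mu^\alpha_t\,dt$ is a supergradient of $V$ at $\psi$, so it is the G\^ateaux derivative. All optimal solutions therefore have the same measure $\mu_t(dx)\,dt$, and by continuity in $t$ the same laws. By (c), they coincide.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} P.~Bank and F.~Bielert. Causal Hamilton-Jacobi-Bellman equations for anticipative stochastic optimal control. arXiv:2507.08657, 2025.

\bibitem{CS} P.~Cardaliaguet and P.~E. Souganidis. On first order mean field game systems with a common noise. arXiv:2009.12134, 2020.

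\bibitem{CD15} R.~Carmona and F.~Delarue. Forward-backward stochastic differential equations and controlled McKean-Vlasov dynamics. \emph{Ann. Probab.}, 43:2647--2700, 2015.

\bibitem{CD18} R.~Carmona and F.~Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.

\bibitem{CFMS} R.~Carmona, J.-P. Fouque, S.~M. Mousavi, and L.-H. Sun. Systemic risk and stochastic games with delay. \emph{J. Optim. Theory Appl.}, 179:366--399, 2018.

\bibitem{CW} L.~Chen and Z.~Wu. Maximum principle for the stochastic optimal control problem with delay and application. \emph{Automatica}, 46:1074--1080, 2010.

\bibitem{FZ} J.-P. Fouque and Z.~Zhang. Deep learning methods for mean field control problems with delay. arXiv:1905.00358, 2019.

\bibitem{FMT} M.~Fuhrman, F.~Masiero, and G.~Tessitore. Stochastic equations with delay: optimal control via BSDEs and regular solutions of Hamilton-Jacobi-Bellman equations. arXiv:0806.1837, 2008.

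\bibitem{GM17} F.~Gozzi and F.~Masiero. Stochastic optimal control with delay in the control I: solving the HJB equation through partial smoothing. arXiv:1607.06502, 2016.

\bibitem{GM23} F.~Gozzi and F.~Masiero. Lifting partial smoothing to solve HJB equations and stochastic control problems. arXiv:2306.06016, 2023.

\bibitem{GMW} G.~Guatteri, F.~Masiero, and L.~Wessels. Peng's maximum principle for stochastic delay differential equations of mean-field type. arXiv:2512.00934, 2025.

\bibitem{HMP} Y.~Hafsi, S.~Mekkaoui, and H.~Pham. Stochastic maximum principle for McKean-Vlasov control with discrete path dependence. arXiv:2609.04588, 2026.

\bibitem{Ha} J.~C. Harsanyi. Games with randomly disturbed payoffs: a new rationale for mixed-strategy equilibrium points. \emph{Internat. J. Game Theory}, 2:1--23, 1973.

\bibitem{La} D.~Lacker. Limit theory for controlled McKean-Vlasov dynamics. \emph{SIAM J. Control Optim.}, 55:1641--1672, 2017.

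\bibitem{Ma} R.~Ma\~n\'e. Generic properties and problems of minimizing measures of Lagrangian systems. \emph{Nonlinearity}, 9:273--310, 1996.

\bibitem{OP} D.~Ouyang and H.~Pham. Global well-posedness for McKean-Vlasov control with discrete path dependence and convex law penalties. arXiv:2611.41365, 2026.

\bibitem{PY} S.~Peng and Z.~Yang. Anticipated backward stochastic differential equations. \emph{Ann. Probab.}, 37:877--902, 2009.

\bibitem{Ph} R.~R. Phelps. \emph{Convex Functions, Monotone Operators and Differentiability}. Lecture Notes in Math. 1364, second edition. Springer, 1993.

\bibitem{Wu} H.~Wu. Extended MF-AFBSDDEswCN and stochastic optimal controls of linear system. arXiv:2609.19779, 2026.

\end{thebibliography}

\end{document}
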